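# Analyzing the Finite Sample Robustness of Classifiers to Label-Only Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration of measure shows that adversarial examples often exist, but it does not show how to find them. Known algorithmic versions of it need a number of queries polynomial in the dimension and in the inverse measure of the target class. For a trained classifier that measure can be exponentially small, so these results do not say whether the vulnerability caused by a finite training set can be exploited from labels alone.

We give a label-only attack that works against arbitrary classifiers. Suppose that a test point and a noise-stable exemplar of the target class have relative entropy at most $I$ from a Gaussian pair in $\mathbb R^d$. With $q$ queries, the attack reaches the target class by a perturbation of length $O(\sqrt I+I\sqrt{d/q})$, and both terms are optimal. As a consequence, on *every* noisy normalized distribution with bounded second moments, *every* rotation-equivariant learner trained on $n$ samples is broken at radius $O(\sqrt n+n\sqrt{d/q})$. This covers nearest neighbors, kernel methods and fully connected networks. A randomized kernel vote attains this radius on a natural class of distributions, up to the trivial limit $\sqrt d$. The attack also breaks every memoryless linear sketch of the Euclidean norm with $k\le cd$ rows in $O(k^2)$ queries.

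## 1 Introduction

Wang, Jha and Chaudhuri [27] proposed that vulnerability to adversarial examples be traced to three causes: the distribution, the finite sample, and the training algorithm. Their motivating adversary can only submit inputs and observe labels. To simplify the analysis, they let it see the whole classifier.

For the finite sample cause, this simplification matters. An adversary may know the distribution and the training algorithm, but the errors due to a particular training set have to be discovered through queries. The basic question of finite sample robustness is therefore the following. *How robust can a classifier trained on $n$ samples in $\mathbb R^d$ be against an adversary with $q$ label queries?*

An answer requires an attack that provably succeeds against any classifier, including one designed to give misleading gradients. The natural starting point is Talagrand's transportation inequality [26]. If two distributions have relative entropy at most $I$ from the standard Gaussian, then one can be moved onto the other by perturbations of length $O(\sqrt I)$. However, the target class may have Gaussian measure $e^{-\Theta(I)}$, and existing algorithms then use $\mathrm{poly}(d)\,e^{O(I)}$ queries [3, 11]. In our learning problem $I$ is of order $n$, so this bound is exponential in the sample size.

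Our main result, Theorem 3.1, removes this obstacle. Like practical decision-based attacks, our attack starts from one exemplar of the target class. We require that the exemplar keep its label under Gaussian noise. For a fixed noise level and failure probability, the attack finds a perturbation of length

$$O\big(\sqrt I+I\sqrt{d/q}\big).$$

Thus $O(I^2)$ queries bring the perturbation down to any small fixed fraction of the input norm $\sqrt d$, as long as $I\ll d$. With $O(Id)$ queries the attack matches Talagrand's bound. Nothing is assumed about the shape of the decision boundary, and the classifier may be randomized.

We then apply the attack to learning. We show that a rotation-equivariant learner leaves $I=O(n)$ on every noisy normalized distribution whose second moment matrix is bounded. This limits its robustness on each such distribution individually. We also give a classifier that meets the limit whenever the data are sub-Gaussian and separable by a kernel vote. On these distributions, the best robustness radius is

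$$\Theta\Big(\min\big\{\sqrt d,\ \sqrt n+n\sqrt{d/q}\big\}\Big).$$

In particular, for $n\le d$, hiding the classifier gains at most a constant factor once $q\ge nd$.

**Related Work.** The analysis of nearest neighbors in [27] was continued in [4, 29], and minimax rates for non-parametric robust classification appear in [30]. Gaps between standard and robust sample complexity were shown for particular families of distributions in [5, 25]. These guarantees concern white box adversaries. Query-bounded adversaries were formalized in [2, 14], and [14] proves query lower bounds for attacking particular learners, including nearest neighbors.

Existence proofs through concentration of measure go back to [12, 13]. The closest earlier work is on computational concentration [3, 11, 21]. In particular, Beigi et al. [3] move a Gaussian point into a set of measure $p$, by a distance $O(\sqrt{\log(1/p)})$, with $\mathrm{poly}(d/p)$ membership queries. They need no exemplar. With an exemplar, our query bound depends on the entropy polynomially rather than exponentially, and the test point need not be Gaussian.

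Provable label-only attacks are known for linear and convex classes [20, 22]. The attacks of [6, 7, 18] are effective in practice but have no global guarantee for arbitrary classifiers. Following Ilyas et al. [18], we start from an exemplar and estimate the gradient of a noise-smoothed label. Paying for a drift with relative entropy is Föllmer's method; see [19]. The new ingredient is to erase the exemplar slightly more slowly than the test point is written in, and to account for both operations with one potential.

Hardt and Woodruff [16] break linear sketches with $k$ rows in $\mathrm{poly}(k)$ queries. Ahmadian, Cohen and Stemmer [1] use $O(k^2\log^2k)$ queries when $d=\Omega(k^2)$. They allow decoders with memory, which we do not, but their final vector is only guaranteed to fool one particular estimator. Finally, our use of rotational symmetry follows [23, 28], and our matching classifier uses standard ideas from private prediction and adaptive data analysis [9, 10, 17, 24].

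## 2 The Setting

### 2.1 Threat Model

A classifier $f$ answers an input $z\in\mathbb R^d$ with a label. It may use fresh random coins for each answer, but it keeps no memory of earlier inputs. All maps are assumed measurable.

A *$q$-query adversary* knows the data distribution and the learning algorithm, but not the training set. Given a test example $(x,y)$, it makes at most $q$ adaptive queries to $f$ and outputs a point $z$ with $\|z-x\|\le r$. We write $q=\infty$ for the white box adversary, which also sees the training set and the classifier.

**Notation.** Norms are Euclidean. The standard Gaussian distribution is $\gamma$, and $G,G',G_i$ denote fresh samples from it. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.

### 2.2 Robustness

**Definition 2.1 ($(q,r)$-accuracy).** Let $f=A(S_n)$, where $A$ is a learner and $S_n$ is an i.i.d. sample of size $n$ from $\mathcal D$. The $(q,r)$-accuracy $\mathrm{Acc}_{q,r}$ is the infimum of $\Pr(f(z)=y)$ over $q$-query adversaries with radius $r$. The probability is over $S_n$, the test example $(x,y)\sim\mathcal D$, and all coins. We write $\mathrm{Acc}=\Pr(f(x)=y)$.

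**Definition 2.2 (Equivariant Learner).** A learner $A$ is equivariant if, for every training set $S$ and orthogonal matrix $O$, the classifier $z\mapsto A(OS)(Oz)$ has the same distribution as $A(S)$.

Examples include Euclidean $k$-nearest neighbors, the pruned nearest neighbor classifier of [27], and methods with radial or inner product kernels. They also include fully connected networks trained by stochastic gradient descent from a Gaussian initialization, with or without Euclidean adversarial training.

**Definition 2.3 (Normalized Distribution).** A distribution $\mathcal D$ is normalized with noise level $s\in[0,1/2]$ if $y$ is uniform on $\{\pm1\}$ and

$$x=\sqrt{1-s^2}\,W+sG,\qquad \|W\|=\sqrt d.$$

The joint law of $(W,y)$ is otherwise arbitrary. We write $T_n$ for the sum of the $\min(n,d)$ largest eigenvalues of $\mathbb E[WW^\top]$.

Always $\min(n,d)\le T_n\le d$. If the eigenvalues are bounded, then $T_n=O(n)$.

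### 2.3 Relative Entropy

For a random vector $V$, let $\mathrm{KL}(V)$ be the Kullback–Leibler divergence of its law from the standard Gaussian of the same dimension. Let $\mathrm{KL}(V\mid R)$ be the expected divergence of the conditional law of $V$ given $R$.

For a random classifier $f$, the quantity $\mathrm{KL}(V\mid f)$ equals $\mathrm{KL}(V)$ plus the mutual information between $V$ and $f$. It measures how far $V$ looks from Gaussian noise to an observer who knows $f$.

## 3 A Label-Only Attack on Arbitrary Classifiers

### 3.1 Algorithm

The attack receives a test point $X$, a target label $\ell$ and an exemplar $U$. For a noise level $\sigma\in(0,1)$, put $a=\sqrt{1-\sigma^2}$. The exemplar is useful when $aU+\sigma G$ is likely to receive label $\ell$.

We cut both points into $N$ small pieces. With $\eta=N^{-1/2}$, the procedure $\mathrm{Split}(X)$ draws $G_1,\dots,G_N$, computes their mean $\bar G$, and returns

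$$\xi_j=\eta X+G_j-\bar G,\qquad j=1,\dots,N.$$

Then $X=\eta\sum_j\xi_j$. If $X\sim\gamma$, the pieces are independent standard Gaussians.

Each round erases one piece of the exemplar and writes one piece of the test point. In between, the attack estimates the gradient of the smoothed probability of label $\ell$, and mixes this estimate into the piece being written.

---

**Algorithm 1** Overwrite$(f,X,U,\ell,I,\sigma,\delta,q)$

1. Set $\kappa=\delta/8$, $\lambda=I/\kappa$, $B=\lambda/(\kappa\sigma^2)$, $M=\lceil\lambda/(\kappa\sigma^4)\rceil$ and $N=\max\{M,\lfloor q/(3B)\rfloor\}$.
2. Let $(\xi_j)=\mathrm{Split}(X)$, $(\zeta_j)=\mathrm{Split}(U)$ and $c_N=aU$.
3. **for** $j=N,N-1,\dots,M+1$ **do**
   - *Erase:* $b_j=c_j-a\eta\zeta_j$.
   - Set $w_j=(\sigma^2j+a^2)\eta^2$, $B_j=\lceil B\sqrt{N/j}\rceil$ and $\rho_j=\lambda\eta/(2\sqrt{w_jB_j})$.
   - *Query:* for $i\le B_j$, draw a fresh $G_i$. Set $\nu_i=1$ if $f(b_j+\sqrt{w_j}G_i)=\ell$, and $\nu_i=-1$ otherwise. Let $Y_j=B_j^{-1/2}\sum_i\nu_iG_i$.
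   - *Write:* $\omega_j=\sqrt{1-\rho_j^2}\,\xi_j+\rho_jY_j$ and $c_{j-1}=b_j+\eta\omega_j$.
4. **return** $Z=c_M+\sigma\sqrt{M/N}\,G$.

---

### 3.2 Performance Guarantees

**Theorem 3.1.** *Let $\sigma,\delta\in(0,1)$ and $I,q\ge1$. Let a classifier $f$ and points $X,U\in\mathbb R^d$ have any joint distribution with $\mathrm{KL}(X,U\mid f)\le I$. Then Algorithm 1 makes at most $q$ queries, and its output satisfies*

$$\Pr(f(Z)=\ell)\ \ge\ \Pr\big(f(aU+\sigma G)=\ell\big)-\delta,$$

$$\mathbb E\|Z-X\|^2\ \le\ C\left(\frac{I}{\delta\sigma^2}+\frac{I^2d}{\delta^4\sigma^6q}\right).$$

We add three comments. First, the dependence on $I$, $d$ and $q$ is optimal, by Corollary 4.7. We make no such claim for the exponents of $\sigma$ and $\delta$. Second, the theorem covers data produced by an $L$-Lipschitz generator from known latent vectors. One attacks the composed classifier, and the perturbation grows by at most a factor $L$. Third, the attack runs in polynomial time. For efficient classifiers, it therefore also succeeds on data that are only computationally indistinguishable, given $f$, from data of small entropy.

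**Linear Bottlenecks.** If the classifier sees only a projection of its input, then only the entropy of that projection matters.

**Theorem 3.2.** *Suppose that the law of $f(z)$ depends only on $\Pi z$, where $\Pi$ is an orthogonal projection determined by $f$ and unknown to the adversary. Then the conclusions of Theorem 3.1 hold whenever $\mathrm{KL}(\Pi X,\Pi U\mid f)\le I$, computed in the range of $\Pi$, and $\mathbb E\|X\|^2+\mathbb E\|U\|^2\le6d$.*

A *linear sketch with $k$ rows* is a classifier that reads only $k$ linear measurements of $z$. The measurements may be secret and random, and the decoder is arbitrary.

**Corollary 3.3.** *Let $1\le k\le cd$. Suppose that a linear sketch with $k$ rows should answer "small" when $\|z\|^2\le2d$ and "large" when $\|z\|^2\ge3d$. There is an adversary that makes $O(k^2)$ queries and outputs a point on which the sketch is wrong with probability at least $0.48$.*

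## 4 An Analysis of Finite Sample Robustness

**Non-robustness of Equivariant Learners.** The next theorem shows that the attack turns the accuracy of an equivariant learner into its error rate.

**Theorem 4.1.** *Let $\mathcal D$ be any normalized distribution with noise level $s>0$, and let $A$ be any equivariant learner. For all $n,q\ge1$ and $\delta\in(0,1)$,*

$$\mathrm{Acc}_{q,r}\le1-\mathrm{Acc}+\delta\qquad\text{at}\qquad r=C_{\delta,s}\min\Big\{\sqrt d,\ \sqrt{T_n}+T_n\sqrt{d/q}\Big\},$$

*where $C_{\delta,s}$ is polynomial in $1/\delta$ and $1/s$. In particular, $\mathrm{Acc}_{q,r}\le(1+\delta)/2$. For a learner that is not equivariant, the same bounds hold on average over a uniformly random orthogonal transformation of $\mathcal D$.*

The adversary can supply the noise itself, so a weaker conclusion holds with no smoothness at all.

**Corollary 4.2.** *For every $\delta\in(0,1)$ there is a $c_\delta>0$ with the following property. On any normalized distribution with $s=0$ and $T_n\le c_\delta\min\{d,\sqrt q\}$, every equivariant learner has $\mathrm{Acc}_{q,\delta\sqrt d}\le1/2+\delta$.*

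A narrow first layer limits robustness in the same way as a small sample.

**Corollary 4.3.** *Theorem 4.1 holds with $T_k$ in place of $T_n$ for any learner, equivariant or not, whose output reads only $k\ge1$ linear measurements of its input.*

**A Matching Classifier.** We next identify distributions on which Theorem 4.1 is sharp.

**Definition 4.4 (Regular Distribution).** A normalized distribution is $(K,\Delta)$-regular if:

1. $\mathbb E\exp(\langle x,u\rangle^2/K^2)\le2$ for every unit vector $u$;
2. for some $1$-Lipschitz $\phi:\mathbb R\to[-1,1]$, the vote $\bar F(z)=\mathbb E_{(x',y')\sim\mathcal D}[y'\phi(\langle x',z\rangle/\sqrt d)]$ satisfies $\Pr(y\bar F(x)\ge\Delta)\ge0.99$.

The classifier *SoftVote* computes

$$F(z)=\frac1n\sum_{i=1}^ny_i\,\phi\big(\langle x_i,z\rangle/\sqrt d\big)$$

and answers $+1$ with probability $1/(1+e^{-\beta F(z)})$, where $\beta=10/\Delta$. It is equivariant, and it does not depend on $q$ or $r$.

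**Theorem 4.5.** *There are $n_0,c_0>0$, depending only on $K$ and $\Delta$, such that on every $(K,\Delta)$-regular distribution, for all $n\ge n_0$ and $1\le q\le\infty$, SoftVote has*

$$\mathrm{Acc}_{q,r}\ge0.95\qquad\text{at}\qquad r=c_0\min\Big\{\sqrt d,\ \sqrt n+n\sqrt{d/q}\Big\}.$$

Regularity implies $T_n\le2K^2n$. Theorems 4.1 and 4.5 therefore determine the best robustness radius of an equivariant learner on each regular distribution with $s>0$, up to a factor depending only on $K$, $\Delta$ and $s$.

**Nearest Neighbors.** A simple example separates the three causes of vulnerability. For even $d$, the *two-subspace distribution* has noise level $1/2$, and $W$ is uniform on the sphere of radius $\sqrt d$ in $V_y$. Here $V_{+1}$ and $V_{-1}$ are orthogonal subspaces of dimension $d/2$.

**Proposition 4.6.** *For all sufficiently large even $d$, the two-subspace distribution is $(C,0.1)$-regular. On this distribution, for $2\le n\le d$, the 1-nearest neighbor classifier on any nonempty subset of the training set has $\mathrm{Acc}_{\infty,r}\le0.51$ at $r=C\sqrt{\log n}$.*

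In this example, the distribution permits a radius of order $\sqrt d$. A sample of size $n\le d$ permits a white box radius of order $\sqrt n$. The 1-nearest neighbor rule attains only $O(\sqrt{\log n})$, however its training set is pruned.

**Optimality of the Attack.** The same example shows that neither term in Theorem 3.1 can be improved.

**Corollary 4.7.** *Let $\sigma=8^{-1/2}$, let $d$ be even, and let $C\le I\le d$. There are a randomized classifier $f$ and points $X,U$ with $\mathrm{KL}(X,U\mid f)\le I$ and $\Pr(f(aU+\sigma G)=\ell)\ge0.9$, such that every $q$-query algorithm with $\Pr(f(Z)=\ell)\ge1/2$ has*

$$\mathbb E\|Z-X\|^2\ge c\min\{d,\ I+I^2d/q\}.$$

These results are limited to Euclidean perturbations and to classifiers without memory. Theorem 4.1 is informative only when $T_n\ll d$, which excludes data whose variance lies mostly in $n$ directions.

## A Proofs for the Attack in Section 3

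We use the data processing inequality, the chain rule $\mathrm{KL}(R,V)=\mathrm{KL}(R)+\mathrm{KL}(V\mid R)$, and the fact that further conditioning cannot decrease $\mathrm{KL}(V\mid R)$. Call $\mathrm{KL}(V-\mathbb EV)$ the *centered entropy* of $V$. We also need three standard facts.

- **(F1)** $\mathrm{KL}(V)=\frac12\|\mathbb EV\|^2+\mathrm{KL}(V-\mathbb EV)$.
- **(F2)** Talagrand's inequality [26]: $V$ can be coupled with a standard Gaussian $G$ so that $\mathbb E\|V-G\|^2\le2\,\mathrm{KL}(V)$.
- **(F3)** The Shannon–Stam inequality [8]: if the $V_i$ are independent and centered, and $\sum_i\alpha_i^2=1$, then $\mathrm{KL}(\sum_i\alpha_iV_i)\le\sum_i\alpha_i^2\,\mathrm{KL}(V_i)$.

For a fixed classifier, let $h(z)=\Pr(f(z)=\ell)$ and $H_v(z)=\mathbb E\,h(z+\sqrt vG)$. The following expansion has an error that does not depend on the dimension.

**Lemma A.1.** *Let $V$ have mean $m$ and centered entropy $e$. Let $b\in\mathbb R^d$, $v,\tau>0$ and $w=v+\tau^2$. Then*

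$$\big|\mathbb EH_v(b+\tau V)-H_w(b)-\tau\langle\nabla H_w(b),m\rangle\big|\le\frac{\tau^2}v\Big(\frac{\|m\|^2}2+e+\sqrt{2e}\Big).$$

*Proof.* We have $\nabla^2H_v(z)=v^{-1}\mathbb E[h(z+\sqrt vG)(GG^\top-\mathrm{Id})]$. For a symmetric matrix $Q$ of unit Frobenius norm, $G^\top QG$ has variance $2$. Since $h$ has variance at most $1/4$, Cauchy–Schwarz gives $\|\nabla^2H_v\|_F\le1/v$ everywhere.

By (F2), write $V=m+G+\Theta$, where $\mathbb E\Theta=0$ and $\mathbb E\|\Theta\|^2\le2e$. Put $P=b+\tau m+\tau G$. Taylor's theorem gives

$$\big|\mathbb EH_v(P+\tau\Theta)-\mathbb EH_v(P)-\tau\,\mathbb E\langle\nabla H_v(P),\Theta\rangle\big|\le\tau^2e/v.$$

The Gaussian Poincaré inequality, applied to each coordinate, gives $\mathbb E\|\nabla H_v(P)-\mathbb E\nabla H_v(P)\|^2\le\tau^2/v^2$. Since $\mathbb E\Theta=0$, it follows that

$$|\mathbb E\langle\nabla H_v(P),\Theta\rangle|\le\tau\sqrt{2e}/v.$$

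Finally, $\mathbb EH_v(P)=H_w(b+\tau m)$, which is within $\tau^2\|m\|^2/(2w)$ of $H_w(b)+\tau\langle\nabla H_w(b),m\rangle$. ∎

*Proof.* (Of Theorem 3.1) We define a potential and show that each round increases it by a multiple of the squared drift, up to small errors. Summing over rounds bounds both the loss in success probability and the total drift.

**Step 1: Parameters.** If $N=M$, there are no queries. Otherwise their number is at most $\sum_jB_j\le N+2BN\le3BN\le q$. In both cases $N\ge q/(6B)$, so

$$\frac MN\le\min\Big\{1,\frac{CI^2}{\delta^4\sigma^6q}\Big\}.\tag{1}$$

Put $v_j=\sigma^2j\eta^2$. Then

$$w_j=v_j+a^2\eta^2=v_{j-1}+\eta^2.$$

For $M<j\le N$, put $\epsilon_j=\lambda\eta^2/v_{j-1}=\lambda/(\sigma^2(j-1))$. Recall that $\kappa\lambda=I\le M$. The definitions give $\rho_j^2\le I/(4\sqrt{jN})\le1/4$, and

$$\sum_j\rho_j^2\le\frac I2,\qquad\epsilon_j\le\frac{\sigma^2}8,\qquad\sum_j\epsilon_j^2\le\frac{2\lambda^2}{\sigma^4M}\le2I.\tag{2}$$

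**Step 2: The potential.** Condition on $f$ until the end of Step 5. Let $I_f$ be the conditional divergence of $(X,U)$, so that $\mathbb EI_f\le I$. Split maps Gaussian inputs to independent Gaussian pieces, so $\mathrm{KL}(\xi,\zeta)\le I_f$.

Let $\mathcal F_j$ be the $\sigma$-field generated by all of $\zeta$ and by the pairs $(\xi_i,Y_i)$ with $i>j$. These $Y_i$ are functions of $(\zeta,\xi_{>j})$ and independent coins. Hence $\xi_j$ has the same conditional law given $\mathcal F_j$ as given $(\zeta,\xi_{>j})$. With $k_j=\mathrm{KL}(\xi_j\mid\mathcal F_j)$, the chain rule gives

$$\mathrm{KL}(\zeta)+\sum_jk_j\le I_f.\tag{3}$$

The current point is $c_j=a\eta\sum_{i\le j}\zeta_i+\eta\sum_{i>j}\omega_i$. Define

$$E_j=\mathbb EH_{v_j}(c_j),\qquad\Phi_j=\lambda E_j-\mathrm{KL}(\zeta_{\le j},\omega_{>j}).$$

Then $E_N=\Pr(f(aU+\sigma G)=\ell)$ and $E_M=\Pr(f(Z)=\ell)$.

Fix a round $j$, and write $\epsilon=\epsilon_j$. The point $b_j$ is a function of $R=(\zeta_{<j},\omega_{>j})$, and $R$ is $\mathcal F_j$-measurable. Define

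$$\mu_j=\lambda\eta\nabla H_{w_j}(b_j),\qquad\Psi=\lambda\,\mathbb EH_{w_j}(b_j)-\mathrm{KL}(R).$$

We will compare both $\Phi_j$ and $\Phi_{j-1}$ with $\Psi$. All entropies involved are finite, by induction from (3) and from (6) below, because $\mu_j$ is bounded.

Both comparisons use Lemma A.1 with $\lambda\tau^2/v\le\epsilon$. Since $\epsilon\sqrt{2e}\le\epsilon^2+e/2$ and $\epsilon\le1/2$, the error in that lemma, multiplied by $\lambda$, is at most

$$\epsilon\|m\|^2/2+e+\epsilon^2.\tag{4}$$

**Step 3: Erasing.** Given $R$, let $\zeta_j$ have mean $m$ and centered entropy $e$. By the chain rule and (F1),

$$\mathrm{KL}(\zeta_{\le j},\omega_{>j})=\mathrm{KL}(R)+\mathbb E\big[\|m\|^2/2+e\big].$$

Apply Lemma A.1 conditionally on $R$, with $\tau=a\eta$ and $v=v_j$. By (4), the terms in $e$ cancel, and maximizing over $m$ gives

$$\Phi_j\le\Psi+\mathbb E\Big[a\langle\mu_j,m\rangle-\frac{1-\epsilon}2\|m\|^2\Big]+\epsilon^2\le\Psi+\frac{1-\sigma^2}{2(1-\epsilon)}\,\mathbb E\|\mu_j\|^2+\epsilon^2.\tag{5}$$

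**Step 4: Writing.** Given $\mathcal F_j$, the vectors $\nu_iG_i$ are i.i.d. Their density with respect to $\gamma$ at a point $g$ is

$$h(b_j+\sqrt{w_j}\,g)+1-h(b_j-\sqrt{w_j}\,g)\le2.$$

Their mean is $\mathbb E[(2h(b_j+\sqrt{w_j}G)-1)G]=2\sqrt{w_j}\,\nabla H_{w_j}(b_j)$. It follows that $\rho_jY_j$ has conditional mean $\mu_j$. By (F1) and (F3), $Y_j$ has conditional centered entropy at most $\log2<1$.

Now let $m$ and $e$ denote the mean and centered entropy of $\omega_j$ given $\mathcal F_j$. Then $m=\mu_j+u$, where $u=\sqrt{1-\rho_j^2}\,\mathbb E[\xi_j\mid\mathcal F_j]$. The vectors $\xi_j$ and $Y_j$ are conditionally independent, so (F1) and (F3) give

$$\mathbb E\big[\|u\|^2/2+e\big]\le k_j+\rho_j^2.\tag{6}$$

Moreover,

$$\mathrm{KL}(R,\omega_j)\le\mathrm{KL}(R)+\mathrm{KL}(\omega_j\mid\mathcal F_j)=\mathrm{KL}(R)+\mathbb E\big[\|m\|^2/2+e\big].$$

Apply Lemma A.1 conditionally on $\mathcal F_j$, with $\tau=\eta$ and $v=v_{j-1}$. By (4),

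$$\Phi_{j-1}\ge\Psi+\mathbb E\Big[\langle\mu_j,m\rangle-\frac{1+\epsilon}2\|m\|^2-2e\Big]-\epsilon^2.$$

We have $\langle\mu_j,m\rangle-\|m\|^2/2=(\|\mu_j\|^2-\|u\|^2)/2$ and $\|m\|^2/2\le\|\mu_j\|^2+\|u\|^2$. Together with (6), these yield

$$\Phi_{j-1}\ge\Psi+\Big(\frac12-\epsilon\Big)\mathbb E\|\mu_j\|^2-2k_j-2\rho_j^2-\epsilon^2.\tag{7}$$

**Step 5: Summing over rounds.** Since $\epsilon\le\sigma^2/8$,

$$\frac12-\epsilon-\frac{1-\sigma^2}{2(1-\epsilon)}\ge\frac{\sigma^2-4\epsilon}2\ge\frac{\sigma^2}4.$$

Subtracting (5) from (7) gives

$$\Phi_{j-1}-\Phi_j\ge\frac{\sigma^2}4\,\mathbb E\|\mu_j\|^2-2k_j-2\rho_j^2-2\epsilon_j^2.$$

Sum over $j$, and use $\Phi_M\le\lambda E_M$ and $\Phi_N=\lambda E_N-\mathrm{KL}(\zeta)$. By (2) and (3),

$$\lambda(E_M-E_N)\ge\frac{\sigma^2}4\sum_j\mathbb E\|\mu_j\|^2-2I_f-5I.$$

Now average over $f$. Since $7I/\lambda\le\delta$, this proves the first claim of the theorem. Since $E_M-E_N\le1$, it also gives

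$$\sum_j\mathbb E\|\mu_j\|^2\le8\lambda/\sigma^2.\tag{8}$$

**Step 6: The perturbation.** Let $\alpha_j=\eta$ for $j\le M$, and $\alpha_j=\eta(1-\sqrt{1-\rho_j^2})$ for $j>M$. Then

$$Z-X=\eta\sum_{j>M}\mu_j+\eta\sum_{j>M}(\rho_jY_j-\mu_j)+\sqrt{v_M}\,G-\sum_j\alpha_j\xi_j+a\eta\sum_{j\le M}\zeta_j.$$

We bound the second moment of each term.

- The first is at most $8\lambda/\sigma^2$, by Cauchy–Schwarz and (8).
- The second is a sum of martingale differences, and contributes at most $\eta^2d\sum_j\rho_j^2\le dM/N$.
- The third contributes $dv_M\le dM/N$.
- For the fourth, the definition of Split gives $\mathbb E\|\sum_j\alpha_j\xi_j\|^2\le(\sum_j\alpha_j^2)(\mathbb E\|X\|^2+d)$, and $\sum_j\alpha_j^2\le2M/N$ by (2).
- In the same way, the fifth contributes at most $(M/N)(\mathbb E\|U\|^2+d)$.

Therefore

$$\mathbb E\|Z-X\|^2\le C\Big(\frac{I}{\delta\sigma^2}+\frac MN\big(d+\mathbb E\|X\|^2+\mathbb E\|U\|^2\big)\Big).\tag{9}$$

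By (F2), $\mathbb E\|X\|^2+\mathbb E\|U\|^2\le4d+4I$. The second claim now follows from (1). ∎

*Proof.* (Of Theorem 3.2) Condition on $f$. The parameters of Algorithm 1 do not depend on $d$. Hence projecting every vector in a run by $\Pi$ gives a run of the same algorithm in the range of $\Pi$, with inputs $(\Pi X,\Pi U)$ and the same query answers. Each $\mu_j$ lies in this range. Steps 2–5, applied to the projected run, give the success probability and (8). The derivation of (9) then holds in $\mathbb R^d$ without change, and the moment assumption replaces the final use of (F2). ∎

*Proof.* (Of Corollary 3.3) Take $\sigma=1/2$, $\delta=0.01$ and $\ell=$ "large". Draw $X\sim\gamma$ and $U\sim N(0,5\,\mathrm{Id})$ independently, so that $X'=aU+\sigma G\sim N(0,4\,\mathrm{Id})$. If $\Pi$ projects onto the row space of the sketch, then $\mathrm{KL}(\Pi X,\Pi U\mid f)\le2k$.

Let $p=\Pr(f(X')=\ell)$. For $q=Ck^2$ and $k\le cd$, Theorem 3.2 and Markov's inequality give

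$$\Pr(f(Z)=\ell)\ge p-0.01,\qquad\Pr\big(\|Z-X\|>0.1\sqrt d\big)\le0.01.$$

Since $d\ge1/c$, each of the events $\|X\|^2\le1.1d$ and $\|X'\|^2\ge3d$ has probability at least $0.99$. So the sketch is wrong on $Z$ with probability at least $p-0.03$, and on $X'$ with probability at least $0.99-p$. The adversary outputs one of these two points at random. ∎

## B Proofs for Finite Sample Robustness in Section 4

Fix a normalized distribution with $s>0$, and put $\sigma=s/\sqrt2$. Given a test label $y$, let $X$ be a sample from class $y$. Independently, draw $W'$ from the law of $W$ in class $-y$, and set

$$U=\big(\sqrt{1-s^2}\,W'+\sigma G'\big)/a.$$

Then $aU+\sigma G$ is distributed exactly as a sample from class $-y$. Both $X$ and $U$ have the form $\theta W+tG$, with $\theta^2+t^2=1$ and $t\ge\sigma$.

**Lemma B.1.** *Fix $y$. Let $S$ be any collection of $n\ge1$ labeled vectors, independent of the variables that generate $X$ and $U$. Let $O$ be an independent, uniformly random orthogonal matrix. If $d\ge10$ and $n+1\le d/2$, then*

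$$\mathrm{KL}(OX,OU\mid OS)\le CT_n/\sigma^4.$$

*Proof.* We use the Gaussian logarithmic Sobolev inequality [15]: if $V$ has a smooth positive density $p$ with respect to the standard Gaussian, then $\mathrm{KL}(V)\le\frac12\mathbb E\|\nabla\log p(V)\|^2$. We apply it to the conditional law of $(OX,OU)$ given $OS$. We bound the gradient in the first argument; the second is handled identically.

Write $X=\theta W+tG$ and $\mathcal O=(OS,OX,OU)$. The vector $OG$ is a standard Gaussian independent of $(O,S,W,U)$. Differentiating the Gaussian mixture shows that the gradient is $\mathbb E[O\Gamma\mid\mathcal O]$, where

$$\Gamma=X-G/t=\theta W-(\theta^2/t)G.$$

Let $\Pi$ project onto the span of $S$, $X$ and $U$. Replace $O$ by $O(2\Pi-\mathrm{Id})$. By invariance of the Haar measure, this preserves the joint law of $O$ and the unrotated variables. It also leaves $\mathcal O$ unchanged. Hence $\mathbb E[O\Gamma\mid\mathcal O]=\mathbb E[O\Pi\Gamma\mid\mathcal O]$, and by Jensen's inequality it suffices to bound $\mathbb E\|\Pi\Gamma\|^2$.

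Condition on $S$ and $U$. Let $\Pi_0$ project onto their span, which has dimension $k\le n+1$, and write $v^\perp=v-\Pi_0v$. Then

$$\|\Pi\Gamma\|^2=\|\Pi_0\Gamma\|^2+\frac{\langle\Gamma,X^\perp\rangle^2}{\|X^\perp\|^2}.$$

Each class has probability $1/2$, so $\mathbb E\|\Pi_0W\|^2\le2T_{n+1}\le4T_n$. The first term therefore has mean at most $4T_n+k/t^2$.

For the second term, $\|W\|^2=d$ gives

$$\langle\Gamma,X^\perp\rangle=\theta^2\big(k-\|\Pi_0W\|^2\big)+\theta^2\big(d-k-\|G^\perp\|^2\big)+\big(\theta t-\theta^3/t\big)\langle W^\perp,G\rangle.$$

Given $W$, the $L^4$ norm of this expression is at most $k+\|\Pi_0W\|^2+C\sqrt d/t$. Also, $\|X^\perp\|^2/t^2$ is noncentral chi-squared with $d-k\ge d/2\ge5$ degrees of freedom. It stochastically dominates the central distribution, so $\mathbb E[\|X^\perp\|^{-4}\mid W]\le C/(t^4d^2)$.

Now apply Cauchy–Schwarz, and use $k\le d$ and $\|\Pi_0W\|^2\le d$. The second term has mean at most

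$$\frac C{t^2}\Big(k+\mathbb E\|\Pi_0W\|^2+\frac1{t^2}\Big).$$

The lemma follows from $k\le2T_n$ and $t\ge\sigma$. ∎

*Proof.* (Of Theorem 4.1) Let $O$ be a uniformly random orthogonal matrix, and consider the learner on the distribution $O\mathcal D$. Its output is $f=A(OS_n)$. We prove the bounds on average over $O$. This suffices, because the accuracies of an equivariant learner do not depend on $O$.

An adversary can always take $Z$ to be a fresh sample from class $-y$. This gives $\Pr(f(Z)=-y)=\mathrm{Acc}$, with expected squared distance at most $4d$. If $d<10$ or $n+1>d/2$, then $T_n\ge d/10$, and this is the only adversary we need.

Otherwise, Lemma B.1 applies. Given $OS_n$, the classifier is independent of $(OX,OU)$. So for each value of $y$,

$$\mathrm{KL}(OX,OU\mid f)\le CT_n/\sigma^4.$$

Run Algorithm 1 on $(OX,OU)$, with target $-y$ and parameter $\delta/2$. Averaging Theorem 3.1 over $y$ gives

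$$\Pr(f(Z)=-y)\ge\mathrm{Acc}-\frac\delta2,\qquad\mathbb E\|Z-OX\|^2\le\frac C{\delta^4\sigma^{14}}\Big(T_n+\frac{T_n^2d}q\Big).$$

Use whichever of the two adversaries has the smaller distance bound. By Markov's inequality, $Z$ lies outside the ball of radius $r$ with probability at most $\delta/2$ when $C_{\delta,s}=C\delta^{-5/2}s^{-7}$. In that event the adversary returns the test point. This proves $\mathrm{Acc}_{q,r}\le1-\mathrm{Acc}+\delta$. Adding the inequality $\mathrm{Acc}_{q,r}\le\mathrm{Acc}$ gives the second bound. ∎

*Proof.* (Of Corollary 4.2) Put $s=\delta^{3/2}/4$. The adversary first forms $X=\sqrt{1-s^2}\,x+sG$. Since $\mathbb E\|X-x\|^2\le2s^2d$, we have $\|X-x\|\le\delta\sqrt d/2$ except with probability $\delta/2$.

Let $p=\Pr(f(X)=y)$. Returning $X$ whenever it is in the ball leaves accuracy at most $p+\delta/2$.

Alternatively, the adversary can continue from $X$ as in the proof of Theorem 4.1. That proof applies, because Lemma B.1 places no condition on the law of the training vectors. For small enough $c_\delta$, the additional radius is at most $\delta\sqrt d/2$, and the accuracy is at most $1-p+3\delta/2$. The smaller of the two bounds is at most $1/2+\delta$. ∎

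*Proof.* (Of Corollary 4.3) Let $\Pi$ project onto the span of the measurements. Its rank is at most $\min(k,d)\le T_k$. The variables $X$, $U$ and $f$ are independent given $y$. By convexity of relative entropy,

$$\mathrm{KL}(\Pi X\mid f)\le\tfrac12\,\mathbb E\|\Pi W\|^2+T_k\log(1/\sigma)\le T_k\big(1+\log(1/\sigma)\big),$$

and the same bound holds for $U$. Repeat the proof of Theorem 4.1 without the rotation, using Theorem 3.2. ∎

*Proof.* (Of Theorem 4.5) Fix an adversary and let $v=z-x$. Since $\phi$ is $1$-Lipschitz,

$$|F(z)-F(x)|\le\frac1{n\sqrt d}\sum_i|\langle x_i,v\rangle|.\tag{10}$$

We bound the mean of the right side in two ways.

First, regularity gives $\mathbb E\langle x_i,u\rangle^2\le K^2$ for unit vectors $u$. With independent random signs $\nu_i$, symmetrization and contraction give

$$\mathbb E\sup_{\|v\|\le r}\frac1n\sum_i|\langle x_i,v\rangle|\le Kr+\frac{2r}n\,\mathbb E\Big\|\sum_i\nu_ix_i\Big\|\le Kr\big(1+2\sqrt{d/n}\big).$$

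This bound holds even for a white box adversary.

Second, suppose that $q<\infty$, and fix $i$. Condition on the other training examples, the test example and the adversary's coins, all of which are independent of $(x_i,y_i)$. Deleting the $i$-th term of $F$ changes the log-odds of any answer by at most $\beta/n$. The divergence between the original and the modified answer is therefore at most $\beta^2/(8n^2)$.

The modified answers do not depend on $(x_i,y_i)$. By the chain rule and data processing, the mutual information between $x_i$ and $v$ is thus at most $q\beta^2/(8n^2)$. We now use the Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$, with $P$ the joint law of $(x_i,v)$ and $Q$ the product of its marginals. It gives

$$\mathbb E\langle x_i,v\rangle^2\le K^2r^2\Big(\frac{q\beta^2}{8n^2}+\log2\Big).$$

Substituting the two bounds in (10), we obtain

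$$\mathbb E|F(z)-F(x)|\le\frac{Kr}{\sqrt d}\Big(1+\min\Big\{2\sqrt{\frac dn},\ \frac{\beta\sqrt q}n\Big\}\Big)\le c_0K(5+2\beta).$$

Also $\mathbb E|F(x)-\bar F(x)|\le n^{-1/2}$. Choose $c_0$ and $n_0$ so that these two bounds sum to at most $\Delta/100$. By Markov's inequality and regularity, $yF(z)\ge\Delta/2$ with probability at least $0.97$. On this event, SoftVote errs with probability at most $e^{-5}<0.01$. ∎

*Proof.* (Of Proposition 4.6) The first regularity condition is the standard sub-Gaussian bound for spheres and Gaussians. For the second, take $\phi=-\cos$, and let $\Pi_y$ project onto $V_y$. A coordinate of a uniform point on a sphere is asymptotically Gaussian. So as $d\to\infty$, uniformly for $\|z\|^2\le2d$,

$$\mathbb E\Big[\cos\frac{\langle x',z\rangle}{\sqrt d}\ \Big|\ y'\Big]=\exp\Big(-\frac{\|z\|^2}{8d}-\frac{3\|\Pi_{y'}z\|^2}{4d}\Big)+o(1).$$

In probability, $\|\Pi_yx\|^2/d\to7/8$ and $\|\Pi_{-y}x\|^2/d\to1/8$. Hence

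$$y\bar F(x)\to\tfrac12e^{-1/8}\big(e^{-3/32}-e^{-21/32}\big)>0.1.$$

For the claim about nearest neighbors, write $x_0=x$ and $L=C\sqrt{\log n}$. By standard tail bounds and a union bound, with probability at least $0.99$,

$$\big|\|x_i\|^2-d\big|\le L\sqrt d\quad\text{and}\quad|\langle x_i,x_j\rangle|\le L\sqrt d\qquad\text{for all distinct }i,j\in\{0,\dots,n\}.$$

For large $d$ we also have $L\le\sqrt d/4$. The retained subset is nonempty and independent of $y$, so with probability at least $1/2$ it contains a point $x_j$ with label $-y$. In that case put $z=x+10Lx_j/\sqrt d$, so that $\|z-x\|\le12L$.

The nearest neighbor of $z$ maximizes $\langle z,x_i\rangle-(\|x_i\|^2-d)/2$. This quantity is at least $6L\sqrt d$ for $i=j$, and at most $4L\sqrt d$ for every other training point. Thus $z$ is misclassified with probability at least $0.49$. ∎

*Proof.* (Of Corollary 4.7) Let $f$ be SoftVote, trained on $n=\lfloor cI\rfloor$ samples from a randomly rotated two-subspace distribution. Take $y=1$ and $\ell=-1$, and use the rotated pair of Lemma B.1 as $(X,U)$. Since $T_n\le Cn$, that lemma gives $\mathrm{KL}(X,U\mid f)\le I$ for small enough $c$. The lower bound on $I$ ensures that $n\ge n_0$ and that Proposition 4.6 applies.

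By Theorem 4.5, the error on each class is at most $0.1$ against every $q$-query adversary with radius $r=c_0\min\{\sqrt d,\sqrt n+n\sqrt{d/q}\}$. In particular, $\Pr(f(aU+\sigma G)=\ell)\ge0.9$.

Such an adversary knows the rotation, so it can sample $U$ itself. Every $q$-query algorithm therefore satisfies

$$\Pr\big(f(Z)=\ell,\ \|Z-X\|\le r\big)\le0.1.$$

If $\Pr(f(Z)=\ell)\ge1/2$, it follows that $\mathbb E\|Z-X\|^2\ge0.4r^2$, which is the stated bound. ∎
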